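# AN EFFECTIVE-RESISTANCE CRITERION FOR AVERAGING IN DISTRIBUTED CONVEX OPTIMIZATION OVER INDEPENDENT MARKOVIAN LINKS

Claude

*Autonomous unpublished manuscript*

The averaging approach replaces a distributed gradient flow on a switching network by the same flow on the mean network. We determine the error of this replacement for undirected networks whose links are independent stationary on/off Markov chains with a common relaxation time $\alpha$. Let $\Delta$ be the worst relative mean square error, in an energy norm, over all convex costs, gains, initial states and horizons. We show that $\Delta$ is comparable to an explicit number $\varepsilon$, built from the effective resistances of the links at frequency $1/\alpha$, with constants independent of the number of agents. The lower bound requires on-probabilities bounded away from one. The upper bound requires $\varepsilon\log(2+\alpha w)$ to be below a universal constant, where $w$ is the largest link weight, and this condition cannot be dropped. Thus averaging can be accurate even when the links switch very slowly. For any stationary irreducible Markov switching among finitely many undirected graphs with connected union, we also prove a cost-independent error bound at every speed. In that setting, at constant gain, faster switching never increases the long-run gap between the optimal value and the penalized cost.

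*Keywords:* distributed convex optimization, averaging approach, Markovian switching, effective resistance

*Classification:* 93C15, 90C25, 60J27

## 1. INTRODUCTION

In distributed convex optimization, $N$ agents minimize the sum of their private costs by combining gradient descent with attraction to their neighbors. When links appear and disappear at random, one would like to design the algorithm on the mean network and trust the result on the real one. This paper asks for which networks that is justified.

Ni and Wang [17, 18] developed this approach for Markovian switching. They speed up the chain by a factor $1/\alpha$, expand the backward equation in $\alpha$, and obtain the average system as a weak limit for $\alpha\to0$. Their motivation is that in a large network some link is always being added or deleted, so the topology changes faster than the agents do. A limit theorem for a fixed network cannot test this reasoning. It does not say how small $\alpha$ must be as $N$ grows, or whether size can substitute for speed.

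Let us review related work. The distributed subgradient method [16] has been analyzed on independent random networks [13] and on Markovian ones [21]. The accelerated method of [15] has a communication bound proportional to the mixing time of the chain. These works bound the distance to the optimum, rather than to the average system. Comparisons with the average system go back to fast-switching synchronization [3, 20]. Explicit bounds for rapidly blinking systems are given in [10], and an averaging principle for oscillators on Markovian graphs of fixed size in [8]. Switching at finite speed has been studied for linear consensus and for random walks [5, 11, 14].

Two other lines of work suggest what the answer should involve. In the effective-medium approximation of Harrison and Zwanzig [9], the renewal of bonds acts as a shift of frequency. In spectral sparsification [19], a single random graph is close to its mean when all leverage scores are $O(1/\log N)$. The regularized scores used below are the ridge leverage scores of [1]. Neither theory controls a nonlinear trajectory that is correlated with the graph on which it evolves.

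Our main result is as follows. Let link $e$ have weight $w_e\le w$ and be on with probability $p_e\le p$. Let the links be independent stationary two-state chains with relaxation time $\alpha$. Let $R_e$ be the effective resistance across $e$ in the mean network, with every node also joined to the ground by a conductance $1/\alpha$. Let $\varepsilon$ be the largest energy-weighted average of the numbers $\min\{1,w_eR_e\}$, as defined in (8). Then the worst-case averaging error $\Delta$ of Section 3.1 satisfies

$$\frac{1-p}{2}\,\varepsilon\;\le\;\Delta\;\le\;C\varepsilon .$$

The lower bound always holds, and the upper bound holds when $\varepsilon\log(2+\alpha w)\le c$. Here $c$ and $C$ are universal. The costs need not be smooth, strongly convex or globally Lipschitz.

The number $w_eR_e$ is small when a link is fast, and also when it is redundant. Size alone therefore gives nothing on graphs of bounded degree. On the other hand, a dynamic Erdős–Rényi graph with unit weights and large mean degree $d$ has $\Delta=O(1/d)$ for every $N$, even when $\alpha$ is as large as $\exp(c'd)$.

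The proof has three steps. First, the error equals the correlation between the fluctuations of the links and the state. Second, we bound this correlation by deleting one link from a given time onward, much as single-edge sensitivities are used in homogenization [7]. Convexity makes the rest of the system passive, so its response is controlled by a random effective resistance, whatever the costs are. Third, we compare that random resistance with $R_e$ by an estimate containing no dimension factor. The first two steps also apply to the general Markov model of [17].

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1. Problem formulation

The agents seek to

$$\text{minimize}\quad \sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^n, \tag{1}$$

where each $f_i:\mathbb R^n\to\mathbb R$ is convex. We assume that the minimum $f^*$ is attained at some $x^*$. For $X=(x_1,\dots,x_N)$ put $F(X)=\sum_i f_i(x_i)$, and let $X^*=(x^*,\dots,x^*)$.

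An $N\times N$ matrix $H$ acts on $\mathbb R^{Nn}$ as $H\otimes I_n$. For $H\succeq0$ we write $\|X\|_H^2=\langle X,HX\rangle$.

### 2.2. Network structure

For a link $e=\{i,j\}$, let $b_e\in\mathbb R^N$ be the difference of the $i$th and $j$th coordinate vectors. A Laplacian is a nonnegative combination of the matrices $b_eb_e^T$. The network is described by

$$L(t)=L_0+\sum_{k=1}^m L_k(t),\qquad L_k(t)=L_k[\sigma_k(t/\alpha)]. \tag{2}$$

Here $L_0$ is the Laplacian of the permanent links and may be zero. The $\sigma_k$ are independent, stationary, irreducible Markov chains on finite sets. The matrix $L_k[a]$ is the Laplacian of the $k$th group of links in mode $a$. The case $m=1$ is the model of [17].

Put $\bar L_k=\mathbb E L_k(t)$ and $\bar L=\mathbb E L(t)$. Throughout, the graph of $\bar L$ is connected.

### 2.3. Distributed optimization dynamics

Given a continuous gain $s(t)>0$, the algorithm of [17] is

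$$\dot X\in -L(t)X-s(t)\,\partial F(X). \tag{3}$$

It is convenient to allow any function $\Psi_t(X)$ that is continuous in $(t,X)$ and convex in $X$ in place of $s(t)F(X)$. The switched system and its average system are

$$\dot X=-L(t)X-G,\qquad G(t)\in\partial\Psi_t(X(t)), \tag{4}$$

$$\dot{\bar X}=-\bar L\bar X-\bar G,\qquad \bar G(t)\in\partial\Psi_t(\bar X(t)). \tag{5}$$

Both start from the same deterministic state $X_0$.

Local absolutely continuous solutions exist because $\partial\Psi$ is upper semicontinuous with nonempty compact convex values [2, Chapter 2]. Monotonicity of $\partial\Psi_t$ gives uniqueness and a deterministic bound on each finite interval, so solutions are global. It also shows that $X(t)$ depends continuously, hence measurably, on $L|_{[0,t]}\in L^1$.

### 2.4. Preliminary lemma

A matrix Chernoff bound would prove the next lemma only under a condition involving $\log N$. We avoid this by following one vector at a time. Step 1 is in the spirit of operator Khintchine inequalities [4]. Steps 2 and 3 use rank-one updates, as is customary in the study of inversion bias [6].

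**Lemma 2.1.** Let $A=A_0+\sum_h\zeta_h a_ha_h^T$ be a finite sum, where $A_0\succ0$ is deterministic and the $\zeta_h$ are independent Bernoulli variables with means $q_h\in(0,1)$. Put $\bar A=\mathbb EA$. Suppose that $\ell>0$ and $K\ge1$ satisfy

$$a_h^T\bar A^{-1}a_h\le\ell,\qquad a_h^TA_0^{-1}a_h\le K-1\quad\text{for all }h,\qquad \ell\log_2(2K)\le10^{-3}.$$

Then $\big(\mathbb E(b^TA^{-1}b)^2\big)^{1/2}\le3\,b^T\bar A^{-1}b$ for every vector $b$.

*Proof.* After a change of coordinates, assume $\bar A=I$ and $\|b\|=1$. With $A_h=a_ha_h^T$ we have $\|A_h\|\le\ell$ and $\sum_h q_hA_h^2\preceq\ell I$.

*Step 1: small eigenvalues.* Put $v_h=\sqrt{q_h(1-q_h)}$. Expand vector-valued functions of $\zeta$ as $u=\sum_Ju_J\chi_J$ in the orthonormal basis $\chi_J=\prod_{h\in J}(\zeta_h-q_h)/v_h$. Since $(\zeta_h-q_h)^2=v_h^2+(1-2q_h)(\zeta_h-q_h)$, multiplication by $A-I$ is the operator $U+U^*+V$, where

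$$(Uu)_J=\sum_{h\in J}v_hA_hu_{J\setminus h},\qquad (Vu)_J=\sum_{h\in J}(1-2q_h)A_hu_J .$$

If $u$ is homogeneous of degree $j-1$, the Cauchy–Schwarz inequality gives

$$\|Uu\|_{L^2}^2\le j\sum_J\sum_hv_h^2\|A_hu_J\|^2\le j\ell\|u\|_{L^2}^2 .$$

Hence $U^*$ has norm at most $\sqrt{j\ell}$ on degree $j$. Also, $V$ has norm at most $j\ell$ there.

Let $k=\lfloor1/(144\ell)\rfloor$, so that $k\ge5\log_2(2K)$. On functions of degree less than $k$, multiplication by $A-I$ has norm at most $2\sqrt{k\ell}+k\ell\le1/4$. Thus $\|(A-I)^kb\|_{L^2}\le4^{-k}$. If $\Pi$ is the spectral projector of $A$ for $(0,1/2)$, then

$$\|\Pi b\|_{L^2}\le2^k\|(A-I)^kb\|_{L^2}\le 2^{-k}\le(2K)^{-5}.$$

*Step 2: $\mathbb E(b^TA^{-1}b)^r\le(rK)^r$ for $r\ge1$.* Fix $h$ and a matrix $H\succeq A_0$, and put $\tau=a_h^TH^{-1}a_h\le K-1$. By the Sherman–Morrison formula,

$$\phi(t):=b^T(H+tA_h)^{-1}b=\phi(0)\Big(1-\frac{tx}{1+t\tau}\Big),\qquad x=\frac{(a_h^TH^{-1}b)^2}{\phi(0)}\in[0,\tau].$$

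Using $1-ry\le(1-y)^r\le1-y$ for $y\in[0,1]$, we get

$$\mathbb E\phi(\zeta_h)^r\le\phi(0)^r(1-q_hx/K)\le\phi\big(q_h/(rK)\big)^r .$$

So the moment does not decrease when the $\zeta_h$ are replaced, one at a time, by the constants $q_h/(rK)$. The final matrix is at least $I/(rK)$, which proves the claim.

*Step 3: $\mathbb E\|A^{-1}b\|^2\le K^3$.* Let $u=A^{-1}b$ and $H=A-\zeta_hA_h$. Then $a_h^Tu=a_h^TH^{-1}b/(1+\zeta_h\tau)$, and $H$ is independent of $\zeta_h$. Therefore

$$q_h\mathbb E(a_h^Tu)^2\le\mathbb E\,\zeta_h(a_h^TH^{-1}b)^2\le K^2\,\mathbb E\,\zeta_h(a_h^Tu)^2 .$$

Summing over $h$ and adding the $A_0$ term gives $\mathbb E\|u\|^2\le K^2\mathbb E\,u^TAu=K^2\mathbb E\,b^TA^{-1}b\le K^3$.

*Step 4.* Let $W=b^TA^{-1}\Pi b$. Then $0\le W\le b^TA^{-1}b\le2+W$. The previous steps give

$$(\mathbb EW^2)^2\le\mathbb EW\cdot\mathbb EW^3\le K^{3/2}(2K)^{-5}\cdot27K^3\le1,$$

and the lemma follows. □

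## 3. THE ERROR OF THE AVERAGING APPROACH

### 3.1. Averaging error

Let $Z=X-\bar X$ and define

$$D(T)=\mathbb E\Big[\tfrac12\|Z(T)\|^2+\int_0^T\big(\|Z\|_{L(t)}^2+\langle G-\bar G,Z\rangle\big)\,dt\Big],\qquad B(T)=\int_0^T\|\bar X\|_{\bar L}^2\,dt. \tag{6}$$

All three terms of $D(T)$ are nonnegative. They measure the error in the final state, across the active links, and as seen by the costs. The quantity $B(T)$ is the accumulated disagreement of the average system.

The *averaging error* $\Delta=\Delta(\alpha)$ is the least constant such that

$$D(T)\le\Delta\,B(T)\qquad\text{for all } n,\ \Psi,\ X_0,\ T .$$

It depends only on the network process.

Subtracting (5) from (4) gives $\dot Z=-L(t)Z-(G-\bar G)-(L(t)-\bar L)\bar X$. Since $\bar X$ is deterministic and $L(t)-\bar L$ has mean zero,

$$D(T)=-\mathbb E\int_0^T\langle(L(t)-\bar L)\bar X,Z\rangle\,dt=-\mathbb E\int_0^T\langle(L(t)-\bar L)\bar X,X\rangle\,dt. \tag{7}$$

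### 3.2. Conditions on network structure

The first assumption only fixes the meaning of $\alpha$. Every model (2) satisfies it after a change of the time unit of the chains.

**Assumption 3.1.** For each $k$, the time-one transition operator of $\sigma_k$ has norm at most $1/2$ on the mean-zero functions in $L^2$ of its stationary law.

The sharp result concerns the following special case.

**Assumption 3.2.** Each group is a single link $e$, and $L_e(t)=w_e\xi_e(t)b_eb_e^T$ with $w_e>0$. The process $\xi_e(t)\in\{0,1\}$ turns on at rate $p_e/\alpha$ and off at rate $(1-p_e)/\alpha$, where $0<p_e<1$.

This implies Assumption 3.1, with norm $\exp(-1)$. Under Assumption 3.2, put $w=\max_ew_e$, $p=\max_ep_e$ and

$$\bar M=\alpha^{-1}I+\bar L,\qquad R_e=b_e^T\bar M^{-1}b_e,\qquad\theta_e=\min\{1,w_eR_e\}.$$

The small parameter of the averaging approach will be

$$\varepsilon=\max\Big\{\sum_e\theta_e\|y\|_{\bar L_e}^2:\ y\in\mathbb R^N,\ \|y\|_{\bar L}=1\Big\}. \tag{8}$$

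Equivalently, $\varepsilon$ is the least number with $\sum_e\theta_e\bar L_e\preceq\varepsilon\bar L$. It is computed from $N\times N$ matrices, although the network has exponentially many modes. Clearly $\varepsilon\le\max_e\theta_e\le\min\{1,2\alpha w\}$.

### 3.3. Upper bounds

For a group $k$, let $M_k(t)=\alpha^{-1}I+L(t)-L_k(t)$. On the windows $I_j=[j\alpha,(j+1)\alpha)$ define

$$\Lambda_{k,j}=\sup_{t\in I_j}\max_a\big\|L_k[a]^{1/2}M_k(t)^{-1}L_k[a]^{1/2}\big\|,\qquad\lambda_k=(\mathbb E\Lambda_{k,0}^2)^{1/2}.$$

For fixed $k$, these variables are identically distributed and depend only on the chains other than $\sigma_k$.

**Lemma 3.3.** Under Assumption 3.1, let $X$ solve (4), and let $Y$ be a bounded measurable deterministic path. Then

$$\Big|\mathbb E\int_0^T\langle(L_k(t)-\bar L_k)Y,X\rangle\,dt\Big|\le9\lambda_k\Big(\int_0^T\|Y\|_{\bar L_k}^2dt\Big)^{1/2}\Big(\mathbb E\int_0^T\|X\|_{L_k(t)}^2dt\Big)^{1/2}.$$

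*Proof.* We drop the index $k$ from $M_k$ and $\Lambda_{k,j}$. All time integrals are restricted to $[0,T]$. Put

$$\eta(t)=(L_k(t)-\bar L_k)Y(t),\qquad P_j=\int_{I_j}\|X\|_{L_k(t)}^2dt,\qquad Q_j=\int_{I_j}\|Y\|_{\bar L_k}^2dt .$$

Let $X^j$ solve (4) with group $k$ deleted from time $j\alpha$ onward, and let $\delta_j=X^{j+1}-X^j$. On $I_l$ we have $X=X^0+\sum_{j\le l}\delta_j$. The path $X^0$ is independent of $\sigma_k$, so $\mathbb E\langle\eta,X^0\rangle=0$.

We first bound $\delta_j$. It vanishes up to time $j\alpha$, and $X^{j+1}=X$ on $I_j$. Monotonicity of $\partial\Psi_t$ gives

$$\tfrac12\tfrac{d}{dt}\|\delta_j\|^2+\|\delta_j\|_{L(t)-L_k(t)}^2\le-\mathbf 1_{I_j}(t)\,\langle L_k(t)X,\delta_j\rangle .$$

Let $W_j=\int_{I_j}|\langle L_kX,\delta_j\rangle|\,dt$. Then $\|\delta_j\|^2\le2W_j$ at all times, and $\int_0^T\|\delta_j\|^2_{L-L_k}dt\le W_j$. Hence $\int_{I_l}\|\delta_j\|_M^2dt\le3W_j$ for every $l$.

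On $I_j$ we have $\|L_kX\|_{M^{-1}}^2\le\Lambda_j\|X\|_{L_k}^2$. The Cauchy–Schwarz inequality therefore gives $W_j\le(\Lambda_jP_j)^{1/2}(3W_j)^{1/2}$, and so

$$\int_{I_l}\|\delta_j\|_M^2\,dt\le9\Lambda_jP_j\qquad\text{for every } l. \tag{9}$$

Next we use mixing. The path $\delta_j$ is determined by the other chains and by $\sigma_k|_{[0,j+1]}$. Let $\eta_j(t)$ be the conditional expectation of $\eta(t)$ given these data. By independence, it is a function of $\sigma_k$ alone.

Put $r_0=1$ and $r_i=2^{1-i}$ for $i\ge1$. Let $t\in I_l$ with $l\ge j$, and let $H\succeq0$ be deterministic. The Markov property and Assumption 3.1 give

$$\mathbb E\|\eta_j(t)\|_H^2\le r_{l-j}^2\,\mathbb E\|\eta(t)\|_H^2\le r_{l-j}^2\,\mathbb E\|L_k(t)Y(t)\|_H^2 .$$

Conditionally on the other chains we may take $H=\Lambda_jM(t)^{-1}$. This yields

$$\mathbb E\,\Lambda_j\int_{I_l}\|\eta_j\|_{M^{-1}}^2dt\le r_{l-j}^2\,\mathbb E[\Lambda_j\Lambda_l]\,Q_l\le r_{l-j}^2\lambda_k^2Q_l. \tag{10}$$

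Combining (9) and (10),

$$\Big|\mathbb E\int_{I_l}\langle\eta,\delta_j\rangle dt\Big|=\Big|\mathbb E\int_{I_l}\langle\eta_j,\delta_j\rangle dt\Big|\le3\lambda_k\,r_{l-j}\,Q_l^{1/2}(\mathbb EP_j)^{1/2}.$$

Sum over $j\le l$ and apply Young's convolution inequality, with $\sum_ir_i=3$. □

This already gives a bound for arbitrary Markov switching, at every speed.

**Theorem 3.4.** Under Assumption 3.1, let $\rho=\alpha\max_{k,a}\|L_k[a]\|$. Then $\Delta\le18\rho+81\rho^2$.

*Proof.* Since $M_k\succeq\alpha^{-1}I$, we have $\lambda_k\le\rho$. Write $D=D(T)$ and $B=B(T)$. The triangle inequality gives $(\mathbb E\int_0^T\|X\|_{L(t)}^2dt)^{1/2}\le\sqrt B+\sqrt D$. Apply Lemma 3.3 with $Y=\bar X$ to each group in (7), and then the Cauchy–Schwarz inequality over $k$. We obtain

$$D\le9\rho\sqrt B(\sqrt B+\sqrt D)\le\big(9\rho+\tfrac{81}2\rho^2\big)B+\tfrac12D .\qquad\square$$

That proof ignored the links in $M_k$. We now use them.

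**Lemma 3.5.** Let $c=10^{-5}$. Under Assumption 3.2, if $\varepsilon\log(2+\alpha w)\le c$, then $\lambda_e\le18w_eR_e$ for every link $e$.

*Proof.* The hypothesis implies $\varepsilon\le1/16$. Call a link $h$ *light* if $\theta_h\le4\varepsilon$, in which case $w_hR_h\le4\varepsilon$. By (8), the matrices $\bar L_h$ of the links that are not light sum to at most $\bar L/4$. If $e$ is light, then $\bar L_e\preceq w_eR_e\bar M\preceq\bar M/4$. Hence the set $\mathcal F$ of light links other than $e$ satisfies

$$\alpha^{-1}I+L_0+\sum_{h\in\mathcal F}\bar L_h\succeq\tfrac12\bar M .$$

Let $\zeta_h$ indicate that $h$ is on throughout $I_0$. These variables are independent, with means $p_h\exp(p_h-1)\ge p_h/3$. Put

$$A_0=\alpha^{-1}I+L_0,\qquad A=A_0+\sum_{h\in\mathcal F}\zeta_hw_hb_hb_h^T .$$

Then $M_e(t)\succeq A$ on $I_0$, and $\bar A\succeq\bar M/6$.

Lemma 2.1 applies with $\ell=24\varepsilon$ and $K=1+2\alpha w$, because $\log_2(2K)\le3\log(2+\alpha w)$. Since $\Lambda_{e,0}\le w_eb_e^TA^{-1}b_e$, it gives $\lambda_e\le3w_eb_e^T\bar A^{-1}b_e\le18w_eR_e$. □

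**Theorem 3.6.** There is a universal constant $C$ such that, under Assumption 3.2, $\varepsilon\log(2+\alpha w)\le c$ implies $\Delta\le C\varepsilon$.

*Proof.* For $e=\{i,j\}$ write $x_e=x_i-x_j$, and define $\bar x_e$ and $z_e$ likewise. For a deterministic path $u$ in $\mathbb R^n$, let $|u|_e^2=p_ew_e\int_0^T\|u\|^2dt$. Put $\psi_e=p_e^{-1}\mathbb E[(\xi_e-p_e)x_e]$ and

$$a_e=|\bar x_e|_e,\qquad\gamma_e=|\psi_e|_e,\qquad m_e=|\mathbb Ez_e|_e,\qquad d_e^2=\mathbb E\int_0^Tw_e\xi_e\|z_e\|^2dt .$$

From (6), (7) and (8),

$$D\le\sum_ea_e\gamma_e,\qquad\sum_e\theta_ea_e^2\le\varepsilon B,\qquad\mathbb E\int_0^T\|Z\|_{L_0}^2dt+\sum_ed_e^2\le D. \tag{11}$$

We shall bound $\sum_e\gamma_e^2/\theta_e$. Below, $C_1$ and $C_2$ are universal constants.

Apply Lemma 3.3 to a path $Y$ whose difference across $e$ is $\psi_e$. Together with Lemma 3.5, this gives $\gamma_e\le162\,w_eR_e(a_e+d_e)$. For the set $\mathcal A=\{e:w_eR_e<1\}$ we conclude that

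$$\Sigma:=\sum_{e\in\mathcal A}\gamma_e^2/\theta_e\le2\cdot162^2\sum_e\theta_e(a_e^2+d_e^2)\le C_1(\varepsilon B+D).$$

The remaining links need another estimate. For every link, $\psi_e=p_e^{-1}\mathbb E[\xi_ez_e]-\mathbb Ez_e$ and $\|\mathbb E\xi_ez_e\|^2\le p_e\mathbb E\,\xi_e\|z_e\|^2$. Therefore

$$|\gamma_e-m_e|\le d_e. \tag{12}$$

Let $\Omega=\int_0^T\|\mathbb EZ\|_{\bar L}^2dt$. Links outside $\mathcal A$ have $\theta_e=1$, so by (8) they contribute at most $\varepsilon\Omega$ to this integral. For links in $\mathcal A$, (12) gives $m_e^2\le2d_e^2+2\gamma_e^2$. Using (11), we find

$$\Omega\le2D+2\Sigma+\varepsilon\Omega,\qquad\text{hence}\qquad\Omega\le4D+4\Sigma .$$

By (12) again, $\sum_{e\notin\mathcal A}\gamma_e^2\le2D+2\Omega$. Altogether $\sum_e\gamma_e^2/\theta_e\le C_2(\varepsilon B+D)$. Now (11) yields

$$D\le(\varepsilon B)^{1/2}\big(C_2(\varepsilon B+D)\big)^{1/2}\le\tfrac12C_2\varepsilon B+\tfrac12(\varepsilon B+D).$$

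Thus $D\le(C_2+1)\varepsilon B$. □

### 3.4. Lower bounds

Linear costs already produce an error of order $\varepsilon$. They also show why a logarithmic condition is needed.

**Theorem 3.7.** (a) Under Assumption 3.2, $\Delta\ge\frac{1-p}2\,\varepsilon$.

(b) On the complete graph with $L_0=0$, $w_e=1$, $p_e=1/2$ and $\alpha=3^N$, we have $\varepsilon\le4/N$ and $\varepsilon\log(2+\alpha w)\le5$, but $\Delta\ge(3/2)^N$.

*Proof.* Let $n=1$ and $\|y\|_{\bar L}=1$. Choose $f_i(x)=-(\bar Ly)_i\,x$, $s\equiv1$ and $X_0=y$. Then $\bar X\equiv y$ and $B(T)=T$.

Write $L[\xi]$ for the Laplacian in the configuration $\xi$, and put $\eta(\xi)=(L[\xi]-\bar L)y$. Then $\dot Z=-L(t)Z-\eta(\xi(t))$. Let $\alpha^{-1}\mathcal Q$ be the generator of $\xi(t)$, which is reversible with respect to its stationary law $\pi$. By the forward equation and reversibility, $u_t(\xi)=\mathbb E[Z(t)\mid\xi(t)=\xi]$ satisfies

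$$\dot u_t=-\mathcal Hu_t-\eta,\qquad \mathcal H=L[\xi]-\alpha^{-1}\mathcal Q .$$

The operator $\mathcal H$ is self-adjoint and nonnegative on $L^2(\pi;\mathbf 1^\perp)$. A function in its kernel is constant in $\xi$ and annihilated by $\bar L$, so it is zero. Hence $u_t\to-\mathcal H^{-1}\eta$, and (7) gives

$$\Delta\ge\lim_{T\to\infty}\frac{D(T)}T=\kappa(y):=\langle\eta,\mathcal H^{-1}\eta\rangle_\pi=\max_v\big\{2\langle\eta,v\rangle_\pi-\langle v,\mathcal Hv\rangle_\pi\big\}. \tag{13}$$

(a) Let $y$ attain the maximum in (8), and put $y_e=b_e^Ty$. Take $v=\sum_e(\xi_e-p_e)\,t_e\bar M^{-1}b_e$ with real coefficients $t_e$. We have $\mathcal Qv=-v$ and $\mathbb E(\xi_e-p_e)^3=p_e(1-p_e)(1-2p_e)$. Terms involving distinct links vanish by independence. Thus

$$\langle\eta,v\rangle_\pi=\sum_ep_e(1-p_e)\,w_ey_et_eR_e,$$

$$\langle v,\mathcal Hv\rangle_\pi=\sum_ep_e(1-p_e)\,t_e^2R_e\big(1+(1-2p_e)w_eR_e\big).$$

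Choosing $t_e=w_ey_e/(1+w_eR_e)$ gives

$$\kappa(y)\ge\sum_e(1-p_e)\,p_ew_ey_e^2\,\frac{w_eR_e}{1+w_eR_e}\ge\frac{1-p}2\,\varepsilon .$$

(b) Here $\bar L=(N/2)I$ on $\mathbf 1^\perp$, so $R_e\le4/N$. This gives the two bounds on $\varepsilon$. Let $y$ be the multiple of $(N-1,-1,\dots,-1)$ with $\|y\|_{\bar L}=1$, so that $\|y\|^2=2/N$.

Let $\mathcal I$ be the set of configurations in which agent 1 is isolated. It has probability $2^{1-N}$, it is left at rate $(N-1)/(2\alpha)$, and $L[\xi]y=0$ on it. For $v=-\alpha\mathbf 1_{\mathcal I}\,y$ we get $\langle\eta,v\rangle_\pi=\alpha2^{1-N}$ and $\langle v,\mathcal Hv\rangle_\pi\le\alpha2^{1-N}$. By (13), $\Delta\ge\alpha2^{1-N}\ge(3/2)^N$. □

For fixed $T$, the ratio $D(T)/B(T)$ changes continuously when $\delta x^2$ is added to each $f_i$, and it does not depend on the gain after time $T$. So both lower bounds remain valid if the worst case is taken only over algorithm (3) with strongly convex quadratic costs and vanishing, nonintegrable gains.

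### 3.5. Distributed optimization by the average system

We now transfer guarantees from the average system to the switched one. Choose $g_i\in\partial f_i(x^*)$ with $\sum_ig_i=0$, and let $g=(g_1,\dots,g_N)$. Let $\bar L^\dagger$ be the pseudoinverse of $\bar L$, and put $S(t)=\int_0^ts$.

**Theorem 3.8.** Under Assumption 3.1, suppose that each $f_i-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$. Put

$$\Gamma(T)=\mathrm e^{-2\mu S(T)}\Big(\|X_0-X^*\|^2+\|g\|_{\bar L^\dagger}^2\int_0^T\mathrm e^{2\mu S(t)}s(t)^2dt\Big).$$

Then the average system satisfies $\|\bar X(T)-X^*\|^2\le\Gamma(T)$, and algorithm (3) satisfies

$$\mathbb E\|X(T)-\bar X(T)\|^2\le2\Delta\,\Gamma(T),\qquad\mathbb E\|X(T)-X^*\|^2\le(1+2\Delta)\,\Gamma(T).$$

*Proof.* We have $2s|\langle g,\bar X-X^*\rangle|\le\|\bar X\|_{\bar L}^2+s^2\|g\|_{\bar L^\dagger}^2$. Therefore

$$\tfrac d{dt}\|\bar X-X^*\|^2\le-2\mu s\|\bar X-X^*\|^2-\|\bar X\|_{\bar L}^2+s^2\|g\|_{\bar L^\dagger}^2 .$$

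Integration gives $a^2+b^2\le\Gamma(T)$, where

$$a=\|\bar X(T)-X^*\|,\qquad b^2=\mathrm e^{-2\mu S(T)}\int_0^T\mathrm e^{2\mu S(t)}\|\bar X\|_{\bar L}^2dt .$$

Let $F_0=F-\frac\mu2\|\cdot\|^2$. The paths $\mathrm e^{\mu S}X$ and $\mathrm e^{\mu S}\bar X$ solve (4) and (5) with $\Psi_t(X)=s(t)\mathrm e^{2\mu S(t)}F_0(\mathrm e^{-\mu S(t)}X)$. The definition of $\Delta$ then gives $\mathbb E\|Z(T)\|^2\le2\Delta b^2$. Finally,

$$\mathbb E\|X(T)-X^*\|^2\le(a+\sqrt{2\Delta}\,b)^2\le(1+2\Delta)(a^2+b^2).\qquad\square$$

If $\int_0^\infty s^2<\infty$, then $\Gamma$ is bounded, so averaging holds uniformly in time even when the minimizer is not unique. If $\mu>0$, $s(t)\to0$ and $S(t)\to\infty$, then $\Gamma(T)\to0$. In that case the algorithm converges in mean square at every switching speed.

Next let the gain $s$ be constant. Then (3) is the gradient flow, at speed $s$, of the penalized cost

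$$\Phi_t(X)=F(X)+\tfrac1{2s}\|X\|_{L(t)}^2 .$$

By disagreeing, the agents push this cost below $f^*$, and the gap measures the bias of the algorithm. Suppose that $\bar\Phi=F+\frac1{2s}\|\cdot\|_{\bar L}^2$ has a minimizer $y$. Define

$$\bar{\mathcal E}=f^*-\bar\Phi(y),\qquad\mathcal E(\alpha)=f^*-\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\,\Phi_t(X(t))\,dt .$$

The monotonicity in the next theorem has a linear counterpart for principal eigenvalues of periodic parabolic operators [12].

**Theorem 3.9.** Under Assumption 3.1, let the gain be constant and let $\bar\Phi$ have a minimizer. For $0<\alpha<\beta$ and any initial states,

$$\bar{\mathcal E}\le\mathcal E(\alpha)\le\mathcal E(\beta),\qquad\mathcal E(\alpha)\le\big(1+2\Delta(\beta)\big)\bar{\mathcal E}.$$

In particular, $\mathcal E(\alpha)\downarrow\bar{\mathcal E}$ as $\alpha\downarrow0$. Under Assumption 3.2, the example of Theorem 3.7(a) has $\mathcal E(\alpha)\ge(1+\frac{1-p}2\varepsilon)\bar{\mathcal E}$.

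*Proof.* Drive both systems by the same chains and use the clock $u$ of the chains. The trajectory with parameter $\alpha$ becomes a solution of $X_\alpha'\in-\alpha s\,\partial\phi_u(X_\alpha)$, where $\phi_u=\Phi_{\alpha u}$ does not depend on $\alpha$. The subgradient inequality, applied at $X_\alpha$ and at $X_\beta$, gives

$$\tfrac12\tfrac d{du}\|X_\alpha-X_\beta\|^2\le(\beta-\alpha)\,s\,\big(\phi_u(X_\alpha)-\phi_u(X_\beta)\big).$$

So $\int_0^U(\phi_u(X_\alpha)-\phi_u(X_\beta))\,du$ is bounded below by a constant. This proves $\mathcal E(\alpha)\le\mathcal E(\beta)$. The same computation applies with $\alpha=0$ and the constant path $y$. Since $\mathbb E\phi_u(y)=\bar\Phi(y)$, it proves $\bar{\mathcal E}\le\mathcal E(\beta)$ for every $\beta>0$.

For the upper bound, start the system with parameter $\beta$ at $y$, so that $\bar X\equiv y$. We have $s^{-1}(L(t)-\bar L)y\in\partial\Phi_t(y)$. By (7),

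$$\int_0^T\mathbb E\,\Phi_t(X)\,dt\ge T\bar\Phi(y)-\frac{D(T)}s\ge T\Big(\bar\Phi(y)-\frac{\Delta(\beta)}s\|y\|_{\bar L}^2\Big).$$

Since $y$ minimizes $\bar\Phi$,

$$\bar{\mathcal E}=\bar\Phi(X^*)-\bar\Phi(y)\ge\tfrac1{2s}\|X^*-y\|_{\bar L}^2=\tfrac1{2s}\|y\|_{\bar L}^2 .$$

Thus this trajectory has $\mathcal E(\beta)\le(1+2\Delta(\beta))\bar{\mathcal E}$, and monotonicity gives the bound on $\mathcal E(\alpha)$. The limit follows from Theorem 3.4.

In the example of Theorem 3.7(a), $f^*=0$, $\bar{\mathcal E}=1/2$ and $\Phi_t(X)=\Phi_t(y)+\langle\eta,Z\rangle+\frac12\|Z\|_{L(t)}^2$. By (6) and (7), $\int_0^T\mathbb E\Phi_t(X)dt\le-T/2-D(T)/2$. Hence $\mathcal E(\alpha)\ge(1+\kappa(y))/2$. □

### 3.6. Results and concluding remarks

**Theorem 3.10.** Let Assumption 3.2 hold, and let $c$ and $C$ be the universal constants above.

(a) If $\varepsilon\log(2+\alpha w)\le c$, then

$$\frac{1-p}2\,\varepsilon\le\Delta\le C\varepsilon .$$

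The lower bound needs no condition. The upper bound is false, for every $C$, if $c$ is replaced by $5$.

(b) If $\alpha w\le A$, then $\Delta\le C_A\varepsilon$, where $C_A$ depends only on $A$. Hence, along any sequence of networks with $\alpha w$ bounded and $p$ bounded away from one, $\Delta\to0$ if and only if $\varepsilon\to0$.

(c) If $\varepsilon\log(2+\alpha w)\le c/4$, then every constant-gain problem covered by Theorem 3.9 satisfies

$$\bar{\mathcal E}\le\mathcal E(\alpha)\le(1+4C\varepsilon)\,\bar{\mathcal E}.$$

For some such problem, $\mathcal E(\alpha)/\bar{\mathcal E}\ge1+\frac{1-p}2\varepsilon$.

*Proof.* Part (a) combines Theorems 3.6 and 3.7.

For (b), use (a) when $\varepsilon\log(2+A)\le c$. Otherwise $\varepsilon>c/\log(2+A)$, and it suffices to use the bound $\Delta\le36A+324A^2$ from Theorem 3.4.

For (c), doubling $\alpha$ at most doubles each $R_e$, and hence at most doubles $\varepsilon$. It also at most doubles $\log(2+\alpha w)$. So $\Delta(2\alpha)\le2C\varepsilon$, and Theorem 3.9 applies with $\beta=2\alpha$. □

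**Remark 3.11.** The convergence argument in [17] uses bounded Lipschitz gradients and the identity $\nabla F(X^*)=0$, which says that the local costs have a common minimizer. None of these is assumed here. Under the condition of Theorem 3.10(a), the last-iterate bound of Theorem 3.8 is the fixed-network bound multiplied by $1+O(\varepsilon)$, with no mixing-time factor.

**Remark 3.12.** The two-sided result requires independent links with a common relaxation time. For dependent links or unequal relaxation times, Theorem 3.4 gives only an upper bound. The lower bounds concern the full error (6) and the gap $\mathcal E$, not the final-state distance alone. The constants have not been optimized.

## 4. EXAMPLES

In these examples $L_0=0$ and all weights equal one.

**Bounded degree.** Let $p_e=1/2$ on a graph of maximal degree $d$, and let $\alpha\le1/2$. Testing $R_e\ge(b_e^Tu)^2/(u^T\bar Mu)$ with a coordinate vector gives $(\alpha^{-1}+d/2)^{-1}\le R_e\le2\alpha$. By Theorem 3.10, $\Delta$ is of order $\alpha$, with constants depending only on $d$. The topology changes at a rate proportional to $N/\alpha$, but increasing $N$ does not improve this order.

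**Dynamic Erdős–Rényi graph.** Let $p_e=d/N\le1/2$ on the complete graph, with $d\ge2$. Then $\varepsilon=2/(\alpha^{-1}+d)$. Hence there are universal constants $c'>0$ and $d_0$ such that

$$\Delta\asymp\frac1{\alpha^{-1}+d}\qquad\text{whenever } d\ge d_0\ \text{ and }\ \alpha\le\exp(c'd).$$

Speed and degree enter through their sum. The estimate is uniform in $N$, although for fixed $d$ the graph at any given time is disconnected with probability tending to one.

**Two clusters.** Join two complete graphs on $N/2$ nodes by one link, and let $p_e=1/2$ and $\alpha\ge1$. Links inside a cluster have $R_e\le8/N$. With the bridge removed, the grounded resistance $R^0$ between its ends lies in $[4\alpha/N,\,4(\alpha+2)/N]$. The bridge itself has $R_e=R^0/(1+R^0/2)$. Testing (8) with a multiple of the indicator of one cluster gives $\varepsilon\asymp\min\{1,\alpha/N\}$.

So $\Delta\to0$ when $\alpha=o(N/\log N)$, while $\Delta$ stays bounded away from zero when $\alpha\ge N$. A single complete graph has comparable degrees, yet it tolerates an exponentially large $\alpha$. Degrees alone therefore do not determine whether averaging is valid.

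## REFERENCES

[1] A. El Alaoui and M. W. Mahoney: Fast randomized kernel ridge regression with statistical guarantees. In: Advances in Neural Information Processing Systems 28, 2015.

[2] J.-P. Aubin and A. Cellina: Differential Inclusions. Springer-Verlag, Berlin 1984.

[3] I. V. Belykh, V. N. Belykh, and M. Hasler: Blinking model and synchronization in small-world networks with a time-varying coupling. Physica D *195* (2004), 188–206.

[4] A. Buchholz: Operator Khintchine inequality in non-commutative probability. Math. Ann. *319* (2001), 1–16.

[5] S. H. Cen, V. Srivastava, and N. E. Leonard: Robustness and centrality in Markov-switching networks. arXiv:2606.25888, 2026.

[6] M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney: Sparse sketches with small inversion bias. arXiv:2011.10695, 2020.

[7] A. Gloria and F. Otto: An optimal variance estimate in stochastic homogenization of discrete elliptic equations. Ann. Probab. *39* (2011), 779–856.

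[8] P. Groisman, R. Huang, and H. Vivas: The Kuramoto model on dynamic random graphs. arXiv:2206.02642, 2022.

[9] A. K. Harrison and R. Zwanzig: Transport on a dynamically disordered lattice. Phys. Rev. A *32* (1985), 1072–1075.

[10] M. Hasler, V. Belykh, and I. Belykh: Dynamics of stochastically blinking systems. Parts I and II. SIAM J. Appl. Dyn. Syst. *12* (2013), 1007–1030 and 1031–1084.

[11] J. Hermon and P. Sousi: A comparison principle for random walk on dynamical percolation. Ann. Probab. *48* (2020), 2952–2987.

[12] S. Liu, Y. Lou, R. Peng, and M. Zhou: Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator. Proc. Amer. Math. Soc. *147* (2019), 5291–5302.

[13] I. Lobel and A. Ozdaglar: Distributed subgradient methods for convex optimization over random networks. IEEE Trans. Automat. Control *56* (2011), 1291–1306.

[14] N. Masuda, K. Klemm, and V. M. Eguíluz: Temporal networks: slowing down diffusion by long lasting interactions. Phys. Rev. Lett. *111* (2013), 188701.

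[15] D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, and A. Proskurnikov: Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

[16] A. Nedić and A. Ozdaglar: Distributed subgradient methods for multi-agent optimization. IEEE Trans. Automat. Control *54* (2009), 48–61.

[17] W. Ni and X. Wang: Averaging approach to distributed convex optimization for continuous-time multi-agent systems. Kybernetika *52* (2016), 898–913.

[18] W. Ni and X. Wang: A multi-scale method for distributed convex optimization with constraints. arXiv:2103.00419, 2021.

[19] D. A. Spielman and N. Srivastava: Graph sparsification by effective resistances. SIAM J. Comput. *40* (2011), 1913–1926.

[20] D. J. Stilwell, E. M. Bollt, and D. G. Roberson: Sufficient conditions for fast switching synchronization in time-varying network topologies. SIAM J. Appl. Dyn. Syst. *5* (2006), 140–156.

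[21] P. Yi and L. Li: Distributed optimization over Markovian switching random network. arXiv:2002.09862, 2020.
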